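\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vE}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\cl}{\mathrm{cl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{The Minimax Regret of Bandits with Noisy Covariates\\ with Applications to Panel Data}
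\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of linear contextual bandits in the \emph{error-in-variables} setting, where the learner sees noisy versions of covariates that lie in an unknown $r$-dimensional subspace of $\R^d$. The covariates may be chosen by an adaptive adversary, and the benchmark is the best of \emph{all} policies that map noisy covariates to actions. For Gaussian noise of known level $\sigma\le1$, fixed rank and a fixed number of actions, the minimax regret over $N$ rounds is, up to logarithmic factors,
\[
\min\Big\{N,\ \sqrt N+\sigma\sqrt{N\big(\min\{d,\sqrt{Nd}\}+\min\{N,\sigma^{1-r}\}\big)}\Big\}.
\]
A polynomial-time algorithm attains this rate with no condition on the signal to noise ratio or the spectrum of the covariates. The main tool is an inequality showing that the reward lost by projecting onto principal components is \emph{quadratic} in the discarded signal. For treatment assignment from panel data, the result gives a threshold in the number of latent factors. Regret $\wt O(\sqrt N)$ is attainable uniformly in the length of the panel if and only if there are at most three.
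\end{abstract}

\section{Introduction}

Treatments are usually assigned on the basis of imperfect measurements. A clinic sees noisy test results and a retailer sees a noisy purchase history, while the response to treatment depends on the state behind these records. In the error-in-variables model of this task, a learner observes $Z_n=X_n+\epsilon_n\in\R^d$, chooses an action $a_n\in\{1,\dots,A\}$, and receives $Y_n=\ip{\theta(a_n),X_n}+\xi_n$. The true covariates $X_n$ lie in an unknown low-dimensional subspace and are never revealed.

Agarwal, Harris, Whitehouse and Wu \cite{AHWW} showed that principal component regression (PCR) estimates the slopes $\theta(a)$ from adaptively collected data, provided that the signal stands out from the noise. For panels with a well-balanced spectrum, they deduced a regret bound for an explore-then-commit rule, with an exploration cost of order $N^{2/3}$. They asked for algorithms with better regret for linear contextual bandits with noisy contexts.

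We find the optimal regret for this problem under two benchmarks. The benchmark of \cite{AHWW} is a \emph{clairvoyant} who sees $X_n$. Every learner loses order $\sigma N$ to the clairvoyant, where $\sigma$ is the noise level. For large $N$, a bound of that order therefore does not say whether the learner approaches the best achievable performance. Our main benchmark is the best policy that sees only $Z_n$. This policy is in general nonlinear, and it depends on the whole population of true covariates as well as on the slopes.

\subsection{Contributions}
\begin{enumerate}
\item We characterize the minimax regret against all policies, for every $N$, $d$ and $\sigma\le1$ (Theorem~\ref{thm:main}). When $N\ge\max\{d,\sigma^{1-r}\}$ it is
\[
\underbrace{\sqrt N}_{\text{slopes}}\ +\ \underbrace{\sigma\sqrt{Nd}}_{\text{subspace}}\ +\ \underbrace{\sigma\sqrt{N\sigma^{1-r}}}_{\text{population}}
\]
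up to logarithmic factors, where each term is labeled by what must be learned. The upper bound holds against an adaptive adversary and is attained in polynomial time. The lower bound holds for i.i.d.\ covariates. We also characterize the minimax regret against the clairvoyant (Theorem~\ref{thm:cl}).

\item We prove that discarding directions of a Gaussian observation lowers the value of the best policy by at most a multiple of the \emph{squared} norm of the discarded signal (Theorem~\ref{thm:proj}). The inequality is dimension-free and needs no margin condition. It allows us to dispense with signal to noise assumptions.

\item For panels with $T_0$ pre-treatment periods, we improve the clairvoyant regret of \cite{AHWW} from $\wt O(N^{2/3}+N/\sqrt{T_0})$ to $\wt O(\sqrt N+N/\sqrt{T_0})$, without a well-balanced spectrum. Against the best policy, the worst case over $T_0$ is $\wt\Theta(\sqrt N)$ for $r\le3$ and $\wt\Theta(N^{1-1/(r-1)})$ for $r\ge4$ (Corollary~\ref{cor:panel}).
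\end{enumerate}

\subsection{Related Work}

\paragraph{Bandits with noisy contexts}
Kim et al.\ \cite{Kim} and Jose and Moothedath \cite{JM} compete with a Bayes oracle when the true covariates are Gaussian, so that the oracle has a closed form. Kirschner and Krause \cite{KK} assume that the distribution of each covariate is given to the learner. Guo, Xu and Murphy \cite{GXM} allow fixed covariates and general noise of known covariance. They assume a well-conditioned design and noise too small to change the best action. Their regret is $\wt O(N^{2/3})$, or $\wt O(\sqrt N)$ against a benchmark that is forced to explore. To our knowledge, no earlier work gives the minimax rate against all policies when the population is unknown.

\paragraph{Principal components in online learning}
Finite-sample bounds for PCR appear in \cite{ASS,AHWW}. Lale et al.\ \cite{Lale} and Dasarathy, Gattani and Jain \cite{DGJ} combine subspace estimation with optimism. The latter freeze the subspace within epochs, for masked i.i.d.\ features, and their bound depends on the smallest signal eigenvalue. Our algorithm for the clairvoyant benchmark follows this template. We count epochs by determinant doubling, as in \cite{APS}, and replace confidence ellipsoids by cross-polytopes, as in \cite{DHK}.

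\paragraph{Compound decisions and the value of information}
Competing with the best rule for an unobserved population is the compound decision problem of Robbins \cite{Robbins}. Its sequential form goes back to \cite{Hannan,VR}. We estimate rewards by applying Stein's identity to a sinc kernel. Chen et al.\ \cite{Chen}, building on Liang \cite{Liang}, use this device for offline selection from scalar Gaussian measurements. In our problem the payoffs and the subspace are also unknown, and only one reward is seen per round. Radner and Stiglitz \cite{RS} observed that, under regularity conditions, a little information has zero marginal value. Theorem~\ref{thm:proj} is a uniform bound in that spirit. Its proof differentiates along a Gaussian channel, as in \cite{GSV}.

\section{Setting and Background}

\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$ and $\|x\|_V^2=x^\top Vx$. Unmarked norms are Euclidean, operator or $L^2$ norms. The matrices $\vX,\vZ,\vE$ have rows $X_n,Z_n,\epsilon_n$. The standard Gaussian density is $\varphi$, and the standard normal distribution function is $\Phi$. Constants $C,C_0,C_1$ depend only on $r$.

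Let $\ell:=C_0\log(2AN)$ with $C_0$ large. We write $f\lesssim g$ or $f=\wt O(g)$ if $f\le CA^{c_0}\ell^Cg$, where $c_0$ is an absolute constant. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $C(AN)^{c_0}e^{-\ell}$, with $C$ independent of $C_0$. We take $C_0$ large enough that the final failure probability is at most $1/N$.

\subsection{Problem Setup}

The learner knows $N$, $d\ge r\ge1$, $A\ge2$ and $\sigma\in(0,1]$. There is an unknown $r$-dimensional subspace $W^*\subseteq\R^d$, and there are unknown slopes $\theta(a)\in W^*$ with $\|\theta(a)\|\le1$.

In round $n$ the environment picks $X_n\in W^*$ with $\|X_n\|\le1$, knowing everything that has happened so far. Let $\cF_{n-1}$ be generated by this history and $X_n$, and let $\E_{n-1}$ denote expectation given $\cF_{n-1}$. The learner sees $Z_n=X_n+\epsilon_n$, picks $a_n\in[A]$, and sees $Y_n=\ip{\theta(a_n),X_n}+\xi_n$.

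\begin{assumption}[\textbf{Noise}]\label{ass:noise}
The vector $\epsilon_n\sim\mathcal N(0,\sigma^2I_d)$ is independent of $\cF_{n-1}$. Given everything that precedes it, $\xi_n$ has mean zero and is $1$-subGaussian.
\end{assumption}

\begin{definition}[\textbf{Regret}]
For $I\subseteq[N]$, let
\[
\Val(I):=\sup_{\pi:\R^d\to[A]}\ \sum_{n\in I}\E_\epsilon\ip{\theta(\pi(X_n+\epsilon)),X_n},
\]
where $\pi$ is measurable and $\epsilon$ is a fresh copy of the noise. The \emph{regret} and the \emph{clairvoyant regret} are
\[
R_N:=\Val([N])-\sum_{n\le N}\ip{\theta(a_n),X_n},\qquad
R_N^{\cl}:=\sum_{n\le N}\max_a\ip{\theta(a)-\theta(a_n),X_n}.
\]
\end{definition}

We always have $R_N\le R_N^{\cl}\le2N$. For i.i.d.\ covariates, $\E\Val([N])$ is at least the expected reward of the \emph{Bayes oracle}, which knows the slopes and the law of $X_n$.

\subsection{Online Principal Component Analysis}

Our algorithms freeze an estimated subspace until too much energy appears outside it.

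\begin{definition}[\textbf{Epochs}]\label{def:epoch}
Let $\lambda\ge1$, and let $\wh H_n$ be a symmetric matrix available after round $n$. An epoch starting in round $s$ sets $k=r$ if the $r$-th largest eigenvalue of $\wh H_{s-1}$ exceeds $12\lambda$, and $k=r-1$ otherwise. The columns of $U\in\R^{d\times k}$ are the top $k$ orthonormal eigenvectors of $\wh H_{s-1}$. Let $P:=UU^\top$ and $Q:=I_d-P$.

The epoch ends with round $N$, or with the first round $n$ in which $u^\top\wh H_nu>110\lambda$ for some unit $u\in\range Q$. Its \emph{interior} consists of all its rounds but the last.
\end{definition}

The following deterministic lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}[\textbf{Online PCA}]\label{lem:pca}
Let $H_n=\sum_{m\le n}X_mX_m^\top$ for any vectors $X_m$ in a subspace $W$ of dimension at most $r$. Suppose that
\begin{equation}\label{eq:sandwich}
\tfrac12H_n-\lambda I_d\preceq\wh H_n\preceq2H_n+\lambda I_d\qquad(0\le n\le N).
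\end{equation}
Then the following hold.
\begin{enumerate}
\item[(a)] There are at most $1+r\log_2(1+\|H_N\|)$ epochs.
\item[(b)] The sum of $\|QX_n\|^2$ over the interior of an epoch is at most $222r\lambda$.
\item[(c)] In an epoch with $k=r$, we have $\|Px\|\ge\|x\|/2$ for all $x\in W$.
\end{enumerate}
\end{lemma}

\section{Minimax Bounds for Bandits with Noisy Covariates}

Define $d_N:=d\wedge\sqrt{Nd}$ and $M:=\sigma^{1-r}$, and let
\[
\rho:=N\wedge\Big(\sqrt N+\sigma\sqrt{N\big(d_N+(M\wedge N)\big)}\Big),\qquad
\rho^{\cl}:=N\wedge\Big(\sqrt N+\sigma\sqrt{N(d_N+N)}\Big).
\]

\begin{theorem}[\textbf{Minimax Regret}]\label{thm:main}
Under Assumption~\ref{ass:noise}, there is a polynomial-time algorithm that, in every environment, satisfies $R_N\lesssim\rho$ with probability at least $1-1/N$. In particular, $\E R_N\lesssim\rho$.

Conversely, for every algorithm there is an environment with i.i.d.\ covariates in which $\E R_N\ge\rho/C$. This lower bound already holds against the Bayes oracle.
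\end{theorem}

For fixed $d$ and $\sigma$, the regret is thus $\wt O(\sqrt N)$ against every measurable policy. The quantity $M$ counts the cells of side $\sigma$ along a decision boundary in $W^*$. In each such cell the best action depends on the local population, and the reward at stake is of order $\sigma$.

\begin{theorem}[\textbf{Minimax Clairvoyant Regret}]\label{thm:cl}
Under Assumption~\ref{ass:noise}, a polynomial-time algorithm satisfies $R^{\cl}_N\lesssim\rho^{\cl}$ w.h.p. Every algorithm has $\E R_N^{\cl}\ge\rho^{\cl}/C$ in some environment. If $\epsilon_n$ is only assumed to be conditionally mean zero and $\sigma$-subGaussian, one can still achieve $R^{\cl}_N\lesssim\sqrt N+\sigma\sqrt{N(d+N)}$ w.h.p.
\end{theorem}

We prove the upper bound of Theorem~\ref{thm:main} in Section~\ref{sec:alg}, those of Theorem~\ref{thm:cl} in Appendix~\ref{app:ucb}, and the lower bounds in Appendix~\ref{app:lower}. That appendix also shows that Theorem~\ref{thm:main} is false for general subGaussian noise.

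The first obstacle to Theorem~\ref{thm:main} is that PCA misses weak factors. It can leave energy $\sum_n\|QX_n\|^2$ of order $\sigma^2\sqrt{Nd}$ outside the estimated subspace. A perturbation argument pays $\sum_n\|QX_n\|$, which can then grow as $N^{3/4}$. The next theorem shows that the information in the discarded coordinates is worth much less.

\begin{theorem}[\textbf{Cost of Projection}]\label{thm:proj}
Let $X\in\R^d$ be a finitely supported random vector, and let $\epsilon\sim\mathcal N(0,I_d)$ be independent of it. Let $P$ be an orthogonal projection, let $Q=I_d-P$, and suppose $\|\theta(a)\|\le L$ for all $a\in[A]$. Then
\[
\E\max_a\ip{\theta(a),\E[X\mid X+\epsilon]}\le\E\max_a\ip{\theta(a),\E[X\mid PX+\epsilon]}+L\sqrt{2\log A}\ \E\|QX\|^2 .
\]
\end{theorem}

\begin{proof}
For $\beta>0$, let $h(m)=\beta^{-1}\log\sum_ae^{\beta\ip{\theta(a),m}}$. This function is smooth and convex, and its gradient lies in the convex hull of the slopes. For $s\in[0,1]$, put $D_s=P+sQ$ and $Z^s=D_sX+\epsilon$. Let $m_s(z)$ and $\Sigma_s(z)$ be the mean and covariance of $X$ given $Z^s=z$. By Bayes' formula, the Jacobian of $m_s$ is $\Sigma_sD_s$. Set $J(s)=\E h(m_s(Z^s))$. Since $X$ has finite support, all derivatives below grow at most polynomially in $\epsilon$, and we may differentiate under the expectation.

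Fix $t\in(0,1)$ and consider
\[
J_t(s):=\E\Big[h(m_t(Z^s))+\ip{\nabla h(m_t(Z^s)),\,X-m_t(Z^s)}\Big].
\]
Conditioning on $Z^s$ and using convexity gives $J_t(s)\le J(s)$, with equality at $s=t$. Hence $J'(t)=J_t'(t)$.

Write $m=m_t(Z^t)$, $\Sigma=\Sigma_t(Z^t)$ and $H=\nabla^2h(m)\succeq0$. The derivative of $m_t(Z^s)$ at $s=t$ is $\Sigma D_tQX=t\Sigma QX$. In $J'_t(t)$ the two terms containing $\nabla h$ cancel, which leaves
\[
J'(t)=t\,\E\big[(X-m)^\top H\Sigma QX\big]=t\,\E\tr(H\Sigma Q\Sigma).
\]
Now $\Sigma Q\Sigma=\Sigma^{1/2}(\Sigma^{1/2}Q\Sigma^{1/2})\Sigma^{1/2}\preceq\tr(Q\Sigma)\,\Sigma$, and $\tr(Q\Sigma)\le\E[\|QX\|^2\mid Z^t]$. Since $\tr(H\Sigma)$ is a nonnegative function of $Z^t$,
\[
J'(t)\le t\,\E\big[\|QX\|^2\tr(H\Sigma)\big].
\]

The vector field $z\mapsto D_t^{-1}\nabla h(m_t(z))$ has divergence $\tr(D_t^{-1}H\Sigma D_t)=\tr(H\Sigma)$ at $Z^t$. Gaussian integration by parts, conditionally on $X$, therefore gives
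\[
\E[\tr(H\Sigma)\mid X]=\E\big[\ip{D_t^{-1}\nabla h(m),\epsilon}\mid X\big]\le\E\max_a\ip{D_t^{-1}\theta(a),\epsilon}\le\frac{L\sqrt{2\log A}}{t}.
\]
Thus $J'(t)\le L\sqrt{2\log A}\,\E\|QX\|^2$. Integrate over $t$ and let $\beta\to\infty$.
\end{proof}

\section{Learning the Best Policy}\label{sec:alg}

If $d>N$, $M>N$ or $\sigma<N^{-1/2}$, then $\rho^{\cl}\le2\rho$, and Theorem~\ref{thm:cl} gives the upper bound of Theorem~\ref{thm:main}. We may therefore assume
\[
d\le N,\qquad M\le N,\qquad\sigma\ge N^{-1/2}.
\]
Our goal is $R_N\lesssim\rho_0:=\sqrt N+\sigma\sqrt{N(d+M)}$.

We work in \emph{noise units}, dividing the covariates by $\sigma$ and multiplying the slopes by $\sigma$. The rewards are unchanged, the noise is standard, $\|X_n\|\le1/\sigma$, and $\|\theta(a)\|\le\sigma$.

\subsection{Reduction to a Single Epoch}

We use the epochs of Definition~\ref{def:epoch} with $\wh H_n=\sum_{m\le n}(Z_mZ_m^\top-I_d)$ and $\lambda=C_1\ell\sqrt{Nd}$, where $C_1$ is large. Put $q:=222r\lambda$, so that $q\lesssim\sqrt{Nd}\le N$. Within an epoch, let $x_n=U^\top X_n$ and $z_n=U^\top Z_n$, and define
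\[
F_I(z):=\sum_{n\in I}\varphi(z-x_n)X_n,\qquad\Val_P(I):=\int_{\R^k}\max_a\ip{\theta(a),F_I(z)}\,dz.
\]
This is the value of the best policy that looks only at $z_n$. When $k=0$, the space $\R^k$ is a point of unit mass and $\varphi=1$. Both $\Val$ and $\Val_P$ are subadditive over disjoint sets of rounds.

\begin{proposition}[\textbf{Regret in One Epoch}]\label{prop:epoch}
Work in noise units, in an ambient space of dimension at most $d$. Fix $U$ such that either $k\le r-1$, or $k=r$ and $Q=0$. Suppose that $\|\theta(a)\|\le2\sigma$, and that the $X_n$ lie in a fixed subspace $W$ of dimension at most $r$, with $\|X_n\|\le1/\sigma$ and $\sum_{n\le N}\|QX_n\|^2\le q$. Then w.h.p.\ the algorithm of Definition~\ref{def:alg} satisfies, simultaneously for all $t\le N$,
\[
\Val_P([t])-\sum_{n\le t}\ip{\theta(a_n),X_n}\lesssim\rho_0 .
\]
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
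We first check \eqref{eq:sandwich}. By Lemma~\ref{lem:rm}, w.h.p.\ $\|\sum_{m\le n}(\epsilon_m\epsilon_m^\top-I_d)\|\le\lambda/2$ for all $n$. Next apply Lemma~\ref{lem:sn} with features $X_m$, using $\log\det(I_d+H_n)\le r\log(1+N^2)\le\ell$. W.h.p., for all $n$ and all unit $u$,
\[
2\Big|\sum_{m\le n}\ip{u,X_m}\ip{u,\epsilon_m}\Big|\le C\sqrt{(1+u^\top H_nu)(d+\ell)}\le\tfrac12u^\top H_nu+\tfrac\lambda2 .
\]
So \eqref{eq:sandwich} holds, and by Lemma~\ref{lem:pca} there are $\wt O(1)$ epochs.

In each epoch the learner runs a fresh copy of the algorithm of Definition~\ref{def:alg}. If $k=r-1$, it passes on $Z_n$. If $k=r$, it passes on only $PZ_n$ and treats $\range P$ as the ambient space. In that case Lemma~\ref{lem:pca}(c) provides $\theta^\circ(a)\in\range P$ with $\|\theta^\circ(a)\|\le2\sigma$ and $\ip{\theta^\circ(a),Px}=\ip{\theta(a),x}$ on $W^*$. The problem with covariates $PX_n$ and slopes $\theta^\circ(a)$ has the same rewards and the same $\Val_P$, and it has $Q=0$.

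We apply Proposition~\ref{prop:epoch} conditionally on the history at the start of each epoch. To enforce its energy condition, replace $X_n$ by $0$ once the epoch has ended or the energy would exceed $q$. This change is predictable, and under \eqref{eq:sandwich} it does not affect the interior $I$ of the epoch.

Finally, apply Theorem~\ref{thm:proj} to the uniform distribution on the original covariates $(X_n)_{n\in I}$. Together with Lemma~\ref{lem:pca}(b) and Proposition~\ref{prop:epoch}, it gives
\[
\Val(I)\le\Val_P(I)+\sigma q\sqrt{2\log A}\le\sum_{n\in I}\ip{\theta(a_n),X_n}+\wt O(\rho_0).
\]
The last round of an epoch costs at most $2$. Summing over epochs completes the proof.
\end{proof}

\subsection{Optimistic Empirical Bayes}

The function $F_I$ is not observed, but it can be estimated without using rewards. For $t,z\in\R^k$, let
\[
K(t):=\prod_{i=1}^k\frac{\sin(\ell t_i)}{\pi t_i}\,e^{-t_i^2/2},\qquad g_n(z):=K(z-z_n)Z_n+U\nabla K(z-z_n).
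\]

\begin{lemma}[\textbf{Kernel Estimates}]\label{lem:kernel}
We have $|K(t)|\le\ell^k\varphi(t)$, $\|\nabla K(t)\|\le\ell^k(k\ell+\|t\|)\varphi(t)$ and $\|K*\varphi-\varphi\|_{L^1}\le e^{-\ell}$. Moreover, $\E_{n-1}g_n(z)=(K*\varphi)(z-x_n)X_n$.
\end{lemma}

The proof is in Appendix~\ref{app:tech}. If the slopes were known, we could run exponential weights at each point $z$, with gains $\ip{\theta(a),g_n(z)}$. Since they are unknown, we replace each action by the vertices of a confidence polytope.

One further difficulty remains. Theorem~\ref{thm:proj} lets a policy ignore the weak directions of $Z_n$, but these directions can still affect the \emph{rewards} at first order if they are correlated with a function of $z_n$. Test (ii) below detects such directions by kernel regression. We use the parameters
\[
\eta=\sigma^{-1}\sqrt{M/N},\qquad\nu=C_1\ell^{r+2}\sqrt N(1+\sigma\sqrt d),\qquad\nu'=C_1\ell^r\sqrt{d+M}.
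\]

\begin{definition}[\textbf{Optimistic Empirical Bayes}]\label{def:alg}
The algorithm keeps lists $\cL_1,\dots,\cL_A$ of pairs $(w,y)$ and a list $\cL_0$ of vectors $w$, all initially empty. It proceeds in blocks of rounds.
\begin{enumerate}
\item \emph{At the start of a block}, let $\cT$ be the span of $\range P$ and all stored vectors $w$. Let $\Pi$ be the projection onto $\cT$, let $\Pi^\perp$ be its complement, and let $e_1,\dots,e_D$ be an orthonormal basis of $\cT$. Set
\[
V_a=\mathrm{Id}+\sum_{(w,y)\in\cL_a}ww^\top,\qquad\wh\theta(a)=V_a^{-1}\sum_{(w,y)\in\cL_a}yw .
\]
A \emph{virtual action} is a pair $v=(a_v,\theta_v)$, where $a_v\in[A]$ and $\theta_v$ is either $\wh\theta(a_v)$ or one of the vectors $\wh\theta(a_v)\pm\sigma\ell\sqrt D\,V_{a_v}^{-1/2}e_i$. We say that $v'$ \emph{dominates} $v$ at $z$ if
\[
\ip{\theta_{v'}-\theta_v,Uz}>(\ell+1)\|\theta_{v'}-\theta_v\|.
\]
A virtual action is \emph{active} at $z$ if it is not dominated there.

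\item \emph{In round $n$}, draw $v_n\sim\pi_n(\cdot\mid z_n)$ and play $a_{v_n}$, where
\[
\pi_n(v\mid z)\ \propto\ \mathbf 1\{v\text{ is active at }z\}\exp\Big(\eta\sum_m\ip{\theta_v,g_m(z)}\Big)
\]
and $m$ ranges over the earlier rounds of the block. Also draw an independent $\zeta_n\sim\mathcal N(0,I_k)$.

\item \emph{After each round}, with $I$ the set of rounds in the block so far, compute
\[
\wh\psi_v=\sum_{n\in I}\pi_n(v\mid z_n+\zeta_n)\frac{g_n(z_n+\zeta_n)}{\varphi(\zeta_n)},\qquad y_v=\sum_{n\in I}\mathbf 1\{v_n=v\}Y_n .
\]
Let $G$ be the Gram matrix in $L^2(\R^k)$ of the functions $\kappa_n=\sqrt{M/N}\,K(\cdot-z_n)$, $n\in I$, and let $\Gamma=(G(\mathrm{Id}+G)^{-1})^{1/2}$. Let $\vZ_I$ have rows $(Z_n)_{n\in I}$. If either test below fires, make one of the indicated additions and start a new block.
\begin{enumerate}
\item[(i)] If $\|(\sigma/\nu)\wh\psi_v\|_{V_{a_v}^{-1}}>3$ for some $v$, add $(\sigma/\nu)(\wh\psi_v,y_v)$ to $\cL_{a_v}$.
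\item[(ii)] If $\|\Gamma\vZ_I\Pi^\perp\|>3\nu'$, add $Q\vZ_I^\top\Gamma u/\nu'$ to $\cL_0$, where $u$ is a top left singular vector of $\Gamma\vZ_I\Pi^\perp$.
\end{enumerate}
\end{enumerate}
\end{definition}

Each round evaluates $\pi_n$ at only two points, and each entry of $G$ is a product of $k$ one-dimensional integrals. The algorithm therefore needs only $\mathrm{poly}(N,d,A)$ linear-algebra operations and evaluations of smooth functions of one variable.

\subsection{Proof of Proposition~\ref{prop:epoch}}

We apply each concentration bound conditionally on the history at the start of a block, with sums stopped at the end of the block. We then take a union bound over starting rounds and over the at most $A(2(r+N)+1)$ virtual actions. Throughout, $I$ is an initial segment of a block, and the bounds hold simultaneously for all such $I$. Let
\[
p_n(v):=\Pr(v_n=v\mid\cF_{n-1})=\int\pi_n(v\mid z)\varphi(z-x_n)\,dz,\qquad\psi_v:=\sum_{n\in I}p_n(v)X_n\in W .
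\]

\paragraph{Step 1: The statistics are accurate.}
By Lemma~\ref{lem:kernel}, the $n$-th summand of $\wh\psi_v$ has conditional mean $X_n\int\pi_n(v\mid z)(K*\varphi)(z-x_n)\,dz$. This is within $e^{-\ell}/\sigma$ of $p_n(v)X_n$. The norm of the summand is at most $\ell^r(\|Z_n\|+r\ell+\|\zeta_n\|)$, whose $L^\ell$ norm is at most $C\ell^{r+1}(\sigma^{-1}+\sqrt d)$. The $n$-th summand of $y_v$ has conditional mean $p_n(v)\ip{\theta(a_v),X_n}$ and $L^\ell$ norm at most $C\sqrt\ell$. Lemma~\ref{lem:burk} therefore gives, w.h.p.,
\begin{equation}\label{eq:acc}
\|\wh\psi_v-\psi_v\|\le\frac{\nu}{4\sigma},\qquad|y_v-\ip{\theta(a_v),\psi_v}|\le\frac\nu2 .
\end{equation}
The same lemma, applied to the bounded summands $\ip{\theta(a_n),X_n}$, gives
\begin{equation}\label{eq:real}
\Big|\sum_v\ip{\theta(a_v),\psi_v}-\sum_{n\in I}\ip{\theta(a_n),X_n}\Big|\lesssim\sqrt N .
\end{equation}

Let $\Lambda=\mathrm{Id}+\sum_{n\in I}\kappa_n\otimes\kappa_n$, an operator on $L^2(\R^k)$. For every $b\in\R^I$,
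\begin{equation}\label{eq:gamma}
\|\Gamma b\|=\Big\|\Lambda^{-1/2}\sum_{n\in I}b_n\kappa_n\Big\|.
\end{equation}
The function $\kappa_n$ is determined by $(\cF_{n-1},P\epsilon_n)$, and $Q\epsilon_n$ is independent of this pair. Also $\log\det\Lambda\le\sum_n\|\kappa_n\|^2\le M\ell^{2r}$. By Lemma~\ref{lem:sn}, w.h.p.
\begin{equation}\label{eq:noise}
\|\Gamma\vE_IQ\|\le\nu'.
\end{equation}

\paragraph{Step 2: There are few blocks.}
By \eqref{eq:acc}, each vector in $\cL_a$ is within distance $1$ of $W$. By \eqref{eq:noise}, each vector in $\cL_0$ is within distance $1$ of $QW$. All these vectors have norm at most $N+1$, because $\|\psi_v\|\le N/\sigma$ and $\|\Gamma\vX_I\|\le\sqrt N/\sigma\le N$.

When $w$ is added to a list, it satisfies $w^\top(\mathrm{Id}+\sum w'w'^\top)^{-1}w>9$, where the sum runs over the earlier vectors of that list. For $\cL_a$ this is test (i). For $\cL_0$ it holds because the earlier vectors lie in $\cT$, while $\|\Pi^\perp w\|>3$. By Lemma~\ref{lem:pot}, each list has at most $\ell$ entries. Hence there are at most $(A+1)\ell+1$ blocks.

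By \eqref{eq:acc}, each $(w,y)\in\cL_a$ satisfies $|y-\ip{\theta(a),w}|\le\sigma$. For any scalars $c_i$ we have $\|\sum_ic_iw_i\|_{V_a^{-1}}^2\le\sum_ic_i^2$, and so $\|\wh\theta(a)-\theta(a)\|_{V_a}\le\sigma\sqrt\ell+2\sigma$. Thus w.h.p.\ every block satisfies
\begin{equation}\label{eq:valid}
D\le r+(A+1)\ell\qquad\text{and}\qquad\|\wh\theta(a)-\theta(a)\|_{V_a}\le\sigma\ell\quad\text{for all }a.
\end{equation}

Whether \eqref{eq:valid} holds is determined at the start of the block, and we assume from now on that it does. Then there are $\wt O(1)$ virtual actions. The matrix $V_a$ preserves $\cT$ and is the identity on $\cT^\perp$, so $\|\wh\theta(a)-\Pi\theta(a)\|_{V_a}\le\sigma\ell$. Since $\|\cdot\|_1\le\sqrt D\|\cdot\|_2$ on $\R^D$, it follows that
\begin{equation}\label{eq:hull}
\Pi\theta(a)\in\mathrm{conv}\{\theta_v:a_v=a\},\qquad\theta_v\in\cT,\qquad\|\theta_v-\theta(a_v)\|_{V_{a_v}}\lesssim\sigma .
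\end{equation}
In particular, $\|\theta_v\|\lesssim\sigma$.

\paragraph{Step 3: The learner competes with the best virtual policy.}
We claim that w.h.p.
\begin{equation}\label{eq:virtual}
\int\max_v\ip{\theta_v,F_I(z)}\,dz\le\sum_v\ip{\theta_v,\psi_v}+\wt O(\rho_0).
\end{equation}
Domination is irreflexive, and it is transitive by the triangle inequality. So any $v$ that is inactive at $z$ is dominated by an active $v'$. For this pair,
\[
\ip{\theta_v-\theta_{v'},X_n}\le\|\theta_v-\theta_{v'}\|\big(\|X_n-Uz\|-\ell-1\big)_+\lesssim\sigma\big[(\|z-x_n\|-\ell)_++\|QX_n\|^2\big],
\]
where we used $(t-1)_+\le t^2$. Multiply by $\varphi(z-x_n)$, sum over $n$, and integrate. This shows that restricting the maximum in \eqref{eq:virtual} to active $v$ costs $\wt O(1+\sigma q)$.

Let $\Delta_{n,v}(z)=\theta_v-\sum_{v'}\pi_n(v'\mid z)\theta_{v'}$ if $v$ is active at $z$, and $\Delta_{n,v}(z)=0$ otherwise. It remains to bound
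\begin{equation}\label{eq:local}
\int\max_v\sum_{n\in I}\ip{\Delta_{n,v}(z),X_n}\varphi(z-x_n)\,dz .
\end{equation}
The function $\Delta_{n,v}$ is $\cF_{n-1}$-measurable. Since active virtual actions do not dominate each other,
\begin{equation}\label{eq:delta}
\Delta_{n,v}(z)\in\cT,\qquad\|\Delta_{n,v}(z)\|\lesssim\sigma,\qquad|\ip{\Delta_{n,v}(z),Uz}|\lesssim\sigma .
\end{equation}

Let $\cB\subseteq\R^k$ be the centered ball of radius $\sigma^{-1}+\ell$. Since $|\ip{\Delta_{n,v},X_n}|\lesssim1$, the complement of $\cB$ contributes $\wt O(1)$ to \eqref{eq:local}. Inside $\cB$, the integrand vanishes off the set $\cS$ of points at which two active virtual actions have different slopes. If $k\le r-1$, the volume of $\cB$ is $\wt O(M)$. If $k=r$ and $Q=0$, then $\cS$ is covered by $\wt O(1)$ slabs of width $2(\ell+1)$ inside $\cB$. In both cases $|\cS|\lesssim M$.

Set $\delta_{n,v}(z)=\ip{\Delta_{n,v}(z),g_n(z)}$, and write $Z_n=Uz+U(z_n-z)+QX_n+Q\epsilon_n$. Since $Q\cT\subseteq\cT$, \eqref{eq:delta} and Lemma~\ref{lem:kernel} give
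\[
\|\delta_{n,v}\|_{L^2}\lesssim\sigma\big(1+\|QX_n\|+\|\Pi\epsilon_n\|\big).
\]
Recall that $q\lesssim N$ and $D\lesssim1$. By Markov's inequality in $L^\ell$ and Lemma~\ref{lem:burk}, w.h.p.
\begin{equation}\label{eq:l2}
\sum_{n\in I}\|\delta_{n,v}\|^2_{L^2}\lesssim\sigma^2N,\qquad\Big\|\sum_{n\in I}(\delta_{n,v}-\E_{n-1}\delta_{n,v})\Big\|_{L^2}\lesssim\sigma\sqrt N .
\end{equation}
By Lemma~\ref{lem:kernel}, $\E_{n-1}\delta_{n,v}$ differs from the $n$-th summand in \eqref{eq:local} by $\wt O(e^{-\ell})$ in $L^1$. Cauchy--Schwarz on $\cS$ now bounds \eqref{eq:local} by
\[
\int_{\cS}\max_v\sum_{n\in I}\delta_{n,v}(z)\,dz+\wt O\big(1+\sigma\sqrt{MN}\big).
\]

Fix $z$ and consider the potential $\sum_{v\text{ active}}\exp(\eta\sum_m\delta_{m,v}(z))$. Round $n$ multiplies it by $\sum_v\pi_n(v\mid z)e^{\eta\delta_{n,v}(z)}$. Since $\sum_v\pi_n(v\mid z)\delta_{n,v}(z)=0$, Hoeffding's lemma bounds this factor by $\exp(\frac{\eta^2}{2}\max_v\delta_{n,v}(z)^2)$. Therefore
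\[
\max_v\sum_{n\in I}\delta_{n,v}(z)\le\frac{\log(A(2D+1))}{\eta}+\frac\eta2\sum_{n\in I}\sum_v\delta_{n,v}(z)^2 .
\]
By \eqref{eq:l2}, the integral of the right side over $\cS$ is $\wt O(M/\eta+\eta\sigma^2N)=\wt O(\sigma\sqrt{MN})$. This proves \eqref{eq:virtual}.

\paragraph{Step 4: The directions outside $\cT$ carry little reward.}
We claim that w.h.p., whenever test (ii) does not fire on $I$, every action $a$ satisfies
\begin{equation}\label{eq:resid}
\int|\ip{\Pi^\perp\theta(a),F_I(z)}|\,dz\lesssim\rho_0 .
\end{equation}
If $Q=0$, then $\Pi^\perp=0$. So assume $k\le r-1$, in which case $|\cB|\lesssim M$. Let $b_n=\ip{\Pi^\perp\theta(a),X_n}$. These numbers are predictable, with $|b_n|\le2$ and $\sum_nb_n^2\le4\sigma^2q\lesssim\sigma^2N$.

Since $\E_{n-1}K(z-z_n)=(K*\varphi)(z-x_n)$, Lemma~\ref{lem:burk} shows that w.h.p.\ $\sum_nb_n[K(\cdot-z_n)-(K*\varphi)(\cdot-x_n)]$ has $L^2$ norm $\wt O(\sigma\sqrt N)$. As in Step 3, the left side of \eqref{eq:resid} is then at most
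\[
\int_{\cB}\Big|\sum_{n\in I}b_nK(z-z_n)\Big|\,dz+\wt O\big(1+\sigma\sqrt{MN}\big).
\]
Let $f$ be the sign of $\sum_nb_nK(\cdot-z_n)$ on $\cB$, and zero elsewhere. Then
\[
\|\Lambda^{1/2}f\|^2=\|f\|^2+\sum_{n\in I}\ip{f,\kappa_n}^2\le|\cB|+M\|K\|_{L^1}^2\lesssim M .
\]
By \eqref{eq:gamma}, the last integral is $\sqrt{N/M}\,\ip{f,\sum_nb_n\kappa_n}\lesssim\sqrt N\|\Gamma b\|$. Finally, $\Pi^\perp=Q\Pi^\perp$, so test (ii) and \eqref{eq:noise} give
\[
\|\Gamma b\|\le2\sigma\big(\|\Gamma\vZ_I\Pi^\perp\|+\|\Gamma\vE_IQ\|\big)\le8\sigma\nu'.
\]
Since $\sigma\nu'\sqrt N\lesssim\rho_0$, this proves \eqref{eq:resid}.

\paragraph{Step 5: Combining the bounds.}
Suppose that neither test fires on $I$. Test (i) and \eqref{eq:acc} give $\|\psi_v\|_{V_{a_v}^{-1}}\le4\nu/\sigma$. By \eqref{eq:hull}, we then have $\ip{\theta_v-\theta(a_v),\psi_v}\lesssim\nu\lesssim\rho_0$. Hence
\begin{align*}
\Val_P(I)&\le\int\max_v\ip{\theta_v,F_I(z)}\,dz+\wt O(\rho_0)&&\text{by \eqref{eq:hull} and \eqref{eq:resid}}\\
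&\le\sum_v\ip{\theta(a_v),\psi_v}+\wt O(\rho_0)&&\text{by \eqref{eq:virtual}}\\
&\le\sum_{n\in I}\ip{\theta(a_n),X_n}+\wt O(\rho_0)&&\text{by \eqref{eq:real}.}
\end{align*}
Every set $[t]$ is a disjoint union of $\wt O(1)$ such segments and $\wt O(1)$ single rounds, and a single round costs at most $4$. Subadditivity of $\Val_P$ completes the proof. \qed

\section{Applications to Panel Data}

We return to the treatment assignment problem of \cite{AHWW}. Unit $n$ is observed under control for $T_0$ periods, and then receives one of $A$ interventions until period $T$. The reward is its average post-intervention outcome.

\begin{assumption}[\textbf{Latent Factor Model}]\label{ass:panel}
Potential outcomes are $Y_{n,t}^{(a)}=\ip{U_t^{(a)},V_n}+\epsilon_{n,t}^{(a)}$, with factors in $\R^r$, independent standard Gaussian noise, and $|\ip{U_t^{(a)},V_n}|\le1$. The factor $V_n$ may depend on all earlier units. For a known constant $L\ge1$ and each $a$, there are weights $\omega(a)\in\R^{T_0}$ such that
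\[
\frac1{T-T_0}\sum_{t>T_0}U_t^{(a)}=\sum_{t\le T_0}\omega_t(a)U_t^{(0)},\qquad\|\omega(a)\|\le\frac{L}{\sqrt{T_0}}.
\]
\end{assumption}

The last condition is a quantitative form of linear span inclusion. The analysis in \cite{AHWW} uses it with $L=O(r)$.

\begin{corollary}[\textbf{Regret in Panel Data}]\label{cor:panel}
Fix $r$, $A$ and $L$. Under Assumption~\ref{ass:panel}, there are polynomial-time algorithms achieving, respectively,
\[
\E R_N^{\cl}=\wt O\Big(\sqrt N+\frac{N}{\sqrt{T_0}}\Big),\qquad
\E R_N=\wt O\Big(\sqrt N+\min\Big\{\frac N{\sqrt{T_0}},\ \sqrt N\,T_0^{(r-3)/4}\Big\}\Big).
\]
For $T=T_0+1$, both bounds are optimal up to logarithmic factors, for all $N$ and all $T_0\ge r$.
\end{corollary}

\begin{proof}
Let $Z_n$ be the vector of pre-treatment outcomes divided by $\sqrt{T_0}$, and let $X_n$ be its noiseless part. The $X_n$ lie in a fixed subspace of dimension at most $r$. Divide the rewards by $L$, and let $\theta(a)$ be the projection of $\sqrt{T_0}\,\omega(a)/L$ onto that subspace. We obtain our model with $d=T_0$ and $\sigma=T_0^{-1/2}$. Since $\sigma^2d_N\le1$, Theorems~\ref{thm:main} and~\ref{thm:cl} give the upper bounds.

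The lower bounds come from the three constructions in Appendix~\ref{app:low1}. In the original units they satisfy $\|X_n\|_\infty\le T_0^{-1/2}$, so they obey Assumption~\ref{ass:panel} with $\omega(a)=\theta(a)/\sqrt{T_0}$.
\end{proof}

For $r\le3$, the regret against the best policy is $\wt O(\sqrt N)$ for every $T_0$, as it would be with noiseless covariates. For $r\ge4$, the hardest panels have $T_0\asymp N^{2/(r-1)}$, and their minimax regret is $\wt\Theta(N^{1-1/(r-1)})$.

\section{Conclusion}

We have determined, up to logarithmic factors, the minimax regret of linear contextual bandits with low-rank covariates observed in Gaussian noise, against both the clairvoyant and the best feasible policy. Neither rate requires strong factors, and adaptively chosen covariates cost at most logarithmic factors. We have not optimized the polynomial dependence on $A$, and our powers of $\log N$ grow with $r$. Natural next questions are the sharp dependence on $A$ and $r$, and the regret against all policies when the noise is smooth but unknown.

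\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{AHWW} A. Agarwal, K. Harris, J. Whitehouse and Z. S. Wu. Adaptive principal component regression with applications to panel data. \emph{NeurIPS}, 2023. Extended version, arXiv:2307.01357.
\bibitem{ASS} A. Agarwal, D. Shah and D. Shen. On model identification and out-of-sample prediction of principal component regression: applications to synthetic controls. arXiv:2010.14449.
\bibitem{Burk} D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.
\bibitem{Chen} J. Chen, L. Lei, T. Sudijono, L. Sun and T. Xie. Compound selection decisions: an almost SURE approach. arXiv:2511.11862.
\bibitem{DHK} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
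\bibitem{DGJ} G. Dasarathy, V. Gattani and L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{GXM} Y. Guo, Z. Xu and S. Murphy. Online learning in bandits with predicted context. arXiv:2307.13916.
\bibitem{Hannan} J. Hannan. Approximation to Bayes risk in repeated play. \emph{Contributions to the Theory of Games III}, 1957.
\bibitem{JM} S. T. Jose and S. Moothedath. Thompson sampling for stochastic bandits with noisy contexts: an information-theoretic regret analysis. arXiv:2401.11565.
\bibitem{Kim} J. Kim, S.-Y. Yun, M. Jeong, J. H. Nam, J. Shin and R. Combes. Contextual linear bandits under noisy features: towards Bayesian oracles. arXiv:1703.01347.
\bibitem{KK} J. Kirschner and A. Krause. Stochastic bandits with context distributions. \emph{NeurIPS}, 2019.
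\bibitem{Lale} S. Lale, K. Azizzadenesheli, A. Anandkumar and B. Hassibi. Stochastic linear bandits with hidden low rank structure. Preprint, 2019.
\bibitem{Liang} T. Liang. On an empirical Bayes test for a normal mean. \emph{Ann. Statist.}, 2000.
\bibitem{RS} R. Radner and J. Stiglitz. A nonconcavity in the value of information. \emph{Bayesian Models in Economic Theory}, 1984.
\bibitem{Robbins} H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. \emph{Second Berkeley Symposium}, 1951.
\bibitem{VR} J. Van Ryzin. The sequential compound decision problem with $m\times n$ finite loss matrix. \emph{Ann. Math. Statist.}, 1966.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WWR} J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. \emph{NeurIPS}, 2023.
\end{thebibliography}

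\appendix
\section{Concentration Inequalities}

\begin{lemma}[\textbf{Martingales in Hilbert Space}]\label{lem:burk}
Let $S_1,\dots,S_N$ be adapted, with values in a separable Hilbert space. Suppose that $(\sum_n\|S_n\|^2)^{1/2}$ and $(\sum_n\|\E_{n-1}S_n\|^2)^{1/2}$ have $L^\ell$ norm at most $B$. Then, with probability at least $1-e^{-\ell}$,
\[
\max_t\Big\|\sum_{n\le t}(S_n-\E_{n-1}S_n)\Big\|\le C\ell B .
\]
If each $\|S_n\|$ has $L^\ell$ norm at most $b$, one may take $B=b\sqrt N$.
\end{lemma}

\begin{proof}
For $p\ge2$, the $L^p$ norm of the maximal function of a Hilbert-valued martingale is at most $Cp$ times that of its square function \cite{Burk}. Take $p=\ell$ and apply Markov's inequality. The last claim follows from the inequalities of Minkowski and Jensen.
\end{proof}

\begin{lemma}[\textbf{Self-Normalized Bound}]\label{lem:sn}
Let $\kappa_n$ be predictable, with values in a separable Hilbert space, and let $\Lambda_t=\mathrm{Id}+\sum_{n\le t}\kappa_n\otimes\kappa_n$. Let $\xi_n\in\R$ and $\epsilon_n\in\R^d$ be adapted, conditionally mean zero and conditionally $1$-subGaussian. Each of the following holds for all $t$ with probability at least $1-e^{-\ell}$:
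\[
\Big\|\Lambda_t^{-1/2}\sum_{n\le t}\xi_n\kappa_n\Big\|^2\le\log\det\Lambda_t+2\ell,\qquad
\sup_{\|u\|=1}\Big\|\Lambda_t^{-1/2}\sum_{n\le t}\ip{u,\epsilon_n}\kappa_n\Big\|^2\le4(\log\det\Lambda_t+4d+2\ell).
\]
\end{lemma}

\begin{proof}
The first bound is from \cite{APS}; see \cite{WWR} for Hilbert spaces. For the second, apply it with failure probability $5^{-d}e^{-\ell}$ to each point of a $\frac12$-net of the unit sphere of size at most $5^d$.
\end{proof}

\begin{lemma}[\textbf{Random Matrices}]\label{lem:rm}
If $\vE\in\R^{m\times p}$ has independent standard Gaussian entries, then w.h.p.
\[
\|\vE^\top\vE-mI_p\|\le C\big(\sqrt{m(p+\ell)}+p+\ell\big).
\]
If its rows are only conditionally mean zero and $1$-subGaussian, then w.h.p.\ $\|\vE\|^2\le C(m+p+\ell)$.
\end{lemma}

\begin{proof}
The first bound is \cite[Theorem 4.6.1]{Ver}. For the second, successive conditioning gives $\E e^{\|\vE u\|^2/4}\le2^{m/2}$ for each unit $u$. Apply Markov's inequality on a $\frac12$-net.
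\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:pca}]
By \eqref{eq:sandwich}, every eigenvalue of $\wh H_n$ beyond the $r$-th is at most $\lambda$. Consider an epoch that starts at $s$, and a unit vector $u\in\range Q$. Then $u^\top\wh H_{s-1}u\le12\lambda$, and so $u^\top(\lambda I_d+H_{s-1})u\le27\lambda$.

(a) If $u$ ends the epoch in round $n$, then $u^\top(\lambda I_d+H_n)u>55\lambda$. Since $H_n\succeq H_{s-1}$, the determinant of $I_d+H/\lambda$ at least doubles during the epoch. It never exceeds $(1+\|H_N\|)^r$.

(b) For $n$ in the interior, \eqref{eq:sandwich} gives $\|QH_nQ\|\le222\lambda$. This matrix has rank at most $r$, so its trace is at most $222r\lambda$.

(c) If $k=r$, then $u^\top\wh H_{s-1}u\le\lambda$ on the unit sphere of $\range Q$, so $\|QH_{s-1}Q\|\le4\lambda$. The $r$-th eigenvalue of $H_{s-1}$ exceeds $11\lambda/2$. Hence $H_{s-1}\succeq\frac{11}2\lambda P_W$, where $P_W$ projects onto $W$. It follows that $\|QP_W\|^2\le8/11<3/4$.
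\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The function $\sin(\ell t)/t$ is bounded by $\ell$ and its derivative by $\ell^2$. This gives the pointwise bounds.

Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\R^k$. The Fourier transform of $K$ at $\omega$ is $\Pr(\|\omega-\zeta\|_\infty\le\ell)$. Fourier inversion gives
\[
\|K*\varphi-\varphi\|_\infty\le\Pr(\|\zeta'-\zeta\|_\infty>\ell)\le2ke^{-\ell^2/4}.
\]
Use this bound on the ball of radius $\ell$, and use $|K*\varphi|\le\ell^k\varphi*\varphi$ outside it. The $L^1$ error is then at most $2k(2\ell)^ke^{-\ell^2/4}+(\ell^k+1)\Pr(\sqrt2\|\zeta\|>\ell)$. For large $C_0$ this is at most $e^{-\ell}$.

Finally, $Q\epsilon_n$ is independent of $(\cF_{n-1},z_n)$, and Stein's identity gives $\E_{n-1}[K(z-z_n)U^\top\epsilon_n]=-\E_{n-1}\nabla K(z-z_n)$. Hence $\E_{n-1}g_n(z)=\E_{n-1}[K(z-z_n)]X_n=(K*\varphi)(z-x_n)X_n$.
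\end{proof}

\begin{lemma}[\textbf{Potential Near a Subspace}]\label{lem:pot}
Let $w_1,\dots,w_J$, with $J\le N$, have norm at most $N+1$ and lie within distance $1$ of a subspace $W$ of dimension at most $r$. If $w_j^\top(\mathrm{Id}+\sum_{i<j}w_iw_i^\top)^{-1}w_j\ge9$ for every $j$, then $J\le\ell$.
\end{lemma}

\begin{proof}
Let $V=\mathrm{Id}+\sum_jw_jw_j^\top$. The matrix determinant lemma gives $\det V\ge10^J$. By Fischer's inequality, $\det V$ is at most the product of the determinants of its diagonal blocks on $W$ and $W^\perp$. The first is at most $(1+N(N+1)^2)^r$. The second is at most $\exp(\sum_j\mathrm{dist}(w_j,W)^2)\le e^J$. Hence $J\le r\log(1+N(N+1)^2)\le\ell$.
\end{proof}

\section{Proof of the Upper Bounds in Theorem~\ref{thm:cl}}\label{app:ucb}

This appendix uses the original units. We run LinUCB on principal components and restart it in each epoch.

\begin{lemma}[\textbf{Optimistic PCR}]\label{lem:ucb}
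Let $1\le\lambda\le N$ be known, and let $\wt Z_n\in\R^d$ be computed from $Z_1,\dots,Z_n$. Suppose that w.h.p.\ the singular values of the matrix $\wt\vZ$ with rows $\wt Z_n$ satisfy $s_1^2\le3N$ and $s_{r+1}^2\le\lambda/2$. Suppose also that w.h.p.\ there are vectors $\wt\theta(a)$, possibly depending on all $N$ rounds, with $\|\wt\theta(a)\|\le1$ and $\|\wt\vZ\wt\theta(a)-\vX\theta(a)\|^2\le\lambda$. Then one can achieve $R_N^{\cl}\lesssim\sqrt{N\lambda}$ w.h.p.
\end{lemma}

\begin{proof}
Use the epochs given by $\wh H_n=\sum_{m\le n}\wt Z_m\wt Z_m^\top$. Condition \eqref{eq:sandwich} holds for the rows of the best rank-$r$ approximation of $\wt\vZ$. By Lemma~\ref{lem:pca}, there are $\wt O(1)$ epochs.

In an epoch, let $z_n=U^\top\wt Z_n$, $\vartheta(a)=U^\top\wt\theta(a)$ and $b_n(a)=\ip{\theta(a),X_n}-\ip{\vartheta(a),z_n}$. Over the interior of the epoch, Lemma~\ref{lem:pca}(b) gives
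\[
\Big(\sum_nb_n(a)^2\Big)^{1/2}\le\sqrt\lambda+\sqrt{222r\lambda}+\sqrt{\lambda/2}\le17\sqrt{r\lambda}.
\]
Let $V_{n,a}=I_k+\sum_mz_mz_m^\top$ and $\wh\vartheta_n(a)=V_{n,a}^{-1}\sum_mY_mz_m$, where $m$ ranges over the earlier rounds of the epoch with $a_m=a$. The learner maximizes
\[
\ip{\wh\vartheta_n(a),z_n}+\beta\|z_n\|_{V_{n,a}^{-1}},\qquad\beta:=17\sqrt{r\lambda}+3\sqrt\ell .
\]

We have $\log\det V_{n,a}\le r\log(1+3N)\le\ell$. By Lemma~\ref{lem:sn}, w.h.p.
\[
\|\wh\vartheta_n(a)-\vartheta(a)\|_{V_{n,a}}\le\Big\|\sum_m\xi_mz_m\Big\|_{V_{n,a}^{-1}}+\Big(\sum_mb_m(a)^2\Big)^{1/2}+1\le\beta .
\]
An interior round therefore costs at most $2\beta(1\wedge\|z_n\|_{V_{n,a_n}^{-1}})+2\max_a|b_n(a)|$. Since $1\wedge x\le2\log(1+x)$, the matrix determinant lemma gives $\sum_n(1\wedge\|z_n\|^2_{V_{n,a_n}^{-1}})\le2A\ell$. By Cauchy--Schwarz, the epoch costs at most $2+2\beta\sqrt{2A\ell N}+34\sqrt{Ar\lambda N}$.
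\end{proof}

If $\lambda>N$, the bound $R^{\cl}_N\le2\sqrt{N\lambda}$ is trivial. It therefore suffices to verify the hypotheses of the lemma when $\lambda\le N$.

\paragraph{SubGaussian noise.}
Take $\wt Z_n=Z_n$, $\wt\theta=\theta$ and $\lambda=1+C\sigma^2(N+d+\ell)$. Lemma~\ref{lem:rm} gives $\|\vE\|^2\le\lambda/2$ w.h.p., which implies all the hypotheses. This proves the subGaussian bound, and also the Gaussian bound when $d\le N$.

\paragraph{Gaussian noise with $d>N$.}
We remove the diagonal that the noise adds to the Gram matrix. Split $\vE=\vE_\parallel+\vE_\perp$ along $W^*$ and its complement, and let $\vZ_\parallel=\vX+\vE_\parallel$. Put $\lambda_0=C\sigma^2\ell\sqrt{Nd}$. By Lemma~\ref{lem:rm}, w.h.p.\ $\|\vE_\parallel\|^2\le\lambda_0$ and $\|\vE_\perp\vE_\perp^\top-\sigma^2(d-r)I_N\|\le\lambda_0$. Then
\[
\vZ\vZ^\top+\big(2\lambda_0-\sigma^2(d-r)\big)I_N=\vZ_\parallel\vZ_\parallel^\top+B,\qquad\lambda_0I_N\preceq B\preceq3\lambda_0I_N .
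\]
Let $\wt\vZ$ be the lower triangular Cholesky factor of this matrix. Its $n$-th row depends only on $Z_1,\dots,Z_n$. If the factorization breaks down, set the remaining rows to zero.

The matrix $O=\wt\vZ^{-1}[\vZ_\parallel,\ B^{1/2}]$ has orthonormal rows. Thus $\wt\theta(a)=O\binom{\theta(a)}{0}$ has norm at most $1$ and satisfies $\wt\vZ\wt\theta(a)=\vX\theta(a)+\vE_\parallel\theta(a)$. Also $s_{r+1}^2\le3\lambda_0$ and $s_1^2\le2N+5\lambda_0$. After padding with zero coordinates, Lemma~\ref{lem:ucb} applies with $\lambda=1+6\lambda_0$. It gives $R_N^{\cl}\lesssim\sqrt N+\sigma\sqrt{Nd_N}$. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

We work in noise units, with $\xi_n\sim\mathcal N(0,1)$. Action $1$ has slope $\theta$ and every other action has slope $-\theta$, so we code actions as $a_n\in\{\pm1\}$. The learner then observes $Y_n':=a_nY_n$, which is $\ip{\theta,X_n}$ plus standard Gaussian noise whatever it plays. Each construction draws the environment from a prior, and compares the learner with a fixed policy that knows the environment.

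We repeatedly use the following fact. If $s$ is a uniform sign, then $\E[sa_n]$ is at most the total variation distance between the laws of the data given $s=1$ and given $s=-1$. By Pinsker's inequality, this is at most $\sqrt{\mathrm{KL}/2}$.

\subsection{Learning the Slopes and the Population}\label{app:low1}

Let $e_1,\dots,e_r$ be the normalized indicators of disjoint sets of $\lfloor d/r\rfloor$ coordinates. Let $W^*$ be their span, and put $\gamma=(2r)^{-1/2}$. The covariates below have norm at most $\gamma/\sigma$, so their entries are at most $1/(\sigma\sqrt d)$ in absolute value.

\paragraph{The term $\sqrt N$.}
Let $X_n=\gamma e_1/\sigma$ and $\theta=s\sigma e_1/(2\sqrt N)$, for a uniform sign $s$. The two laws of the data have KL divergence at most $\gamma^2/2$, so $\E[sa_n]\le1/2$. The regret against the constant policy $s$ is at least $\gamma\sqrt N/4$.

\paragraph{The term $\sigma\sqrt{N(M\wedge N)}$.}
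Choose points $c_1,\dots,c_m$ in the span of $e_2,\dots,e_r$, with norm at most $\gamma/(2\sigma)$. Separate them by a constant large enough that the nearest-point rule recovers $c_j$ from $c_j+\epsilon$ with probability at least $0.9$. A volume argument allows us to take $(M\wedge N)/C\le m\le N$.

Draw uniform signs $s_1,\dots,s_m$. Let $\theta=\sigma e_1$ and $X_n=c_{j_n}+s_{j_n}\delta e_1$, where the $j_n$ are i.i.d.\ uniform on $[m]$ and $\delta=\frac{\gamma}{10}\sqrt{m/N}$. The policy that plays the sign of the nearest point earns at least $0.8\sigma\delta$ per round.

Now reveal the indices $j_n$ to the learner. Condition on $j_n=j$ and on all signs other than $s_j$. The KL divergence between the two laws of the data available in round $n$ is at most
\[
(1+N/m)(2\delta^2+2\sigma^2\delta^2)\le8N\delta^2/m\le0.08 .
\]
So the learner earns at most $0.2\sigma\delta$ per round, and its regret is at least $0.06\gamma\sigma\sqrt{Nm}$.

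\paragraph{The term $\sigma N$ against the clairvoyant.}
Let $\theta=\sigma e_1$ and $X_n=s_n\gamma e_1$, with i.i.d.\ uniform signs $s_n$. Then $\E[s_na_n]\le2\Phi(\gamma)-1\le0.7$, so $\E R_N^{\cl}\ge0.3\gamma\sigma N$.

\subsection{Learning the Subspace}

We now prove a lower bound of order $N\wedge\sigma\sqrt{Nd_N}$. We may assume that $d$ exceeds a large absolute constant, since otherwise the term $\sqrt N$ covers this bound. Take $X_n=s_n\delta u$, with i.i.d.\ uniform signs $s_n$ and a random vector $u$. Let $W^*$ be any $r$-dimensional subspace containing $u$. The comparison policy is $z\mapsto\mathrm{sign}\ip{u,z}$, whose correlation with $s_n$ is $2\Phi(\delta\|u\|)-1$.

\paragraph{The case $d\le N$.}
Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, let $\theta=\sigma u$, and let $\delta^4=cd/N$ for a small absolute constant $c$. The posterior mean of $s_n$ given $Y_n'$ is $\tau=\tanh(\sigma\delta Y_n')$, and $\E\tau^2\le2\delta^2$.

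Compare the law of $(Z_n,Y'_n)$ given $u$ with the product of $\mathcal N(0,I_d)$ and the law of $Y_n'$. This product does not depend on $u$, and
\[
\mathrm{KL}\le\log(1+\chi^2)=\log\big(\cosh\delta^2+\E[\tau^2]\sinh\delta^2\big)\le3\delta^4 .
\]
Hence the data $\mathcal H$ from before round $n$ have mutual information at most $3cd$ with $u$.

Let $u'$ be a conditionally independent copy of $u$ given $\mathcal H$. By data processing, the mutual information between $u$ and $u'$ is at most $3cd$. If they were independent, we would have $\E e^{t|\ip{u,u'}|}\le2e^{t^2/(2d)}$ for all $t>0$. The Donsker--Varadhan inequality therefore gives $\E|\ip{u,u'}|\le\sqrt{6c+2/d}$.

By Cauchy--Schwarz and a Gaussian integral,
\[
\E[s_na_n\mid\mathcal H]\le\int\Big|\E\big[e^{-\delta^2/2}\sinh(\delta\ip{u,z})\mid\mathcal H\big]\Big|\varphi(z)\,dz\le\E\big[\sinh(\delta^2\ip{u,u'})\mid\mathcal H\big]^{1/2}.
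\]
Thus $\E[s_na_n]\le\delta(2\E|\ip{u,u'}|)^{1/2}\le\delta/4$, for $c$ small and $d$ large. Since $2\Phi(\delta)-1\ge\delta/2$, the regret is at least $N\sigma\delta^2/4=\sigma\sqrt{cNd}/4$.

\paragraph{The case $d>N$.}
Let $\delta=\frac18(d/N)^{1/4}\wedge\sigma^{-1}$, so that $\delta\ge\frac18$. Draw $u\sim\mathcal N(0,I_d/(2d))$, conditioned on $\frac12\le\|u\|\le1$, and let $\theta=\sigma u/(2\|u\|^2)$. Reveal all past signs to the learner. Since $\ip{\theta,X_m}=s_m\sigma\delta/2$, past rewards then carry no further information.

First drop the conditioning on $\|u\|$. Given $s_n$, the $d$ coordinates of $(s_1Z_1,\dots,s_{n-1}Z_{n-1},Z_n)$ are independent centered Gaussian vectors in $\R^n$. Their covariance is $I_n+\alpha ww^\top$, with $\alpha=\delta^2/(2d)$ and $w=(1,\dots,1,s_n)$. The KL divergence between the cases $s_n=\pm1$ is
\[
d\cdot\frac{2\alpha^2(n-1)}{1+\alpha n}\le\frac{N\delta^4}{2d}\le\frac{1}{2\cdot8^4}.
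\]
The total variation distance is therefore at most $1/128$. For large $d$, restoring the conditioning raises it to at most $1/64$. The comparison policy has correlation at least $2\Phi(1/16)-1\ge1/32$. So the regret is at least $N\sigma\delta/128$, which is of order $N\wedge\sigma N^{3/4}d^{1/4}$.

Taking the largest of these bounds, and using $R_N\le R_N^{\cl}$, proves the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:cl}. \qed

\subsection{SubGaussian Noise Is Not Enough}

Let $d=r=1$, $\sigma\le2/3$ and $\theta=\sigma$, and let $\epsilon_n$ be a uniform sign. Take $X_n=s_n+u_n$, where $s_n$ is a uniform sign and $u_n$ is uniform on $[-\frac12,\frac12]$, all independent. The $2N$ points $X_n\pm1$ are almost surely distinct, so the best policy in hindsight matches the clairvoyant. With probability $1/2$, however, $Z_n=u_n$ and reveals nothing about $s_n$. Every learner therefore errs with probability at least $1/4$ in each round, and $\E R_N\ge\sigma N/4$.

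\end{document}
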